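# The Golden-Ratio Limit of Voluntary Information Sharing in Large Oligopolies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing suppliers pool demand information only if each prefers the pooled forecast to keeping its own signal. In the linear Gaussian Cournot model of Liu and Rahimian (2026), large markets sustain pooling when the ratio of signal-error variance to demand variance is below the golden ratio. We study how far this threshold can be moved. With Gaussian signal errors, no demand density raises it: above the golden ratio, full participation in their mechanism fails in all sufficiently large markets, for any fixed platform signal and any bounded privacy noise. With Gaussian demand, and with neither privacy noise nor a platform signal, no error distribution with a finite fourth moment lowers it. The barrier can be passed when demand has no density. For Gaussian errors and noise-free pooling, we find the exact best threshold over demand distributions that have information dimension $d$ on every interval of positive probability. It equals the golden ratio at $d=1$ and grows like $4/d^2$ as $d\to0$. Arbitrary messages to the remaining participants after an exit can raise this threshold by less than $1/2$. We also construct a demand distribution under which sharing appears and disappears infinitely often as the number of firms grows.

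## 1. Introduction

A platform that pools suppliers' demand signals can reward participation by withholding its forecast from non-participants. This reward need not suffice even in a very large market. One more signal then barely changes the forecast, but Cournot margins are also thin. A firm that stays outside can profit from the small error that its rivals have in common.

Liu and Rahimian (2026) measure this trade-off exactly when all variables are Gaussian. Let $r$ be the variance of a firm's signal error divided by the variance of demand. Without privacy noise or platform information, $n\ge3$ firms are willing to share if and only if $r\le r_0(n)$, and $r_0(n)$ increases to

$$\varphi=\frac{1+\sqrt5}{2}.$$

We ask whether this constant can be improved by changing the distribution of demand, the distribution of signal errors, or the platform's disclosure rule. Without normality, equilibrium strategies are generally nonlinear. We nevertheless obtain the leading term of the participation gain for every demand distribution with finite variance. Four conclusions follow. Signal errors are Gaussian except in the second.

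First, no demand density improves on $\varphi$. Among densities with a given variance, the Gaussian uniquely maximizes the limiting gain from joining a noise-free pool. Whenever that gain is negative, a fixed platform signal and bounded privacy noise cannot restore participation in large markets.

Second, the same constant is a guarantee in the other direction. Under Gaussian demand and the baseline mechanism, large markets share for all $r<\varphi$ and every error distribution with a finite fourth moment. For the threshold, Gaussian demand is thus the best case and Gaussian errors are the worst case.

Third, demand without a density can pass the barrier, and its information dimension determines how far. Among distributions of uniform dimension $d\in(0,1]$, the supremum of the ratios at which noise-free pooling can be an equilibrium in all large markets is

$$r^*(d)=\frac{4-2d-d^2+(2-d)\sqrt{4+d^2}}{2d^2}. \tag{1}$$

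Discrete demand sustains sharing in large markets at every ratio. Monotonicity in market size can also fail infinitely often.

Finally, richer threats add little to this frontier. Suppose the platform releases the exact pooled forecast when everyone joins, but may send arbitrary private messages to the remaining firms after an exit. It still cannot sustain sharing in all large markets when $r>(4-2d)/d^2$. This bound is within $1/2$ of $r^*(d)$.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 establishes the golden-ratio bounds, Section 5 treats demand without a density and general disclosure rules, and Section 6 concludes. Proofs are in the appendix.

## 2. Literature Review

We draw on research on oligopoly information exchange, quadratic Bayesian games, and estimation in Gaussian noise.

Clarke (1983) and Gal-Or (1985) explain why Cournot competitors conceal demand signals. Kirby (1988) and Vives (1990) study pools that exclude non-contributors. Li (1985) treats distributions with linear conditional expectations, and Malueg and Tsutsui (1998) show by example that other distributions can reverse the incentive to share. Çelik et al. (2026) study participation under a discrete shock, analytically for two firms and numerically for larger networks. The closest paper is Liu and Rahimian (2026). We take from it the model, the privacy mechanism, and the Gaussian threshold. Our contribution is to optimize that threshold over classes of distributions.

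The representation of equilibrium as the solution of a quadratic team problem follows Radner (1962) and Vives (1988). Lambert et al. (2018) treat quadratic games with general distributions. Palfrey (1985) and Vives (1988) study information aggregation in large Cournot markets. Participation requires comparing two profits that both vanish at rate $n^{-2}$, so we need their leading constants. Our bound for general disclosure rules uses moment restrictions implied by best responses, as in Bergemann and Morris (2013) and Miyashita and Ui (2023).

Information dimension is due to Rényi (1959). Its connection to mutual information and estimation error in small Gaussian noise is developed by Guionnet and Shlyakhtenko (2007) and Wu and Verdú (2011). The latter show that the normalized error tends to one for densities, tends to zero for discrete laws, and oscillates for the Cantor law. These facts are not new here, although we prove the localized versions that we need. The use of a Poincaré inequality to bound maximal correlation appears, for Gaussian noise, in Klartag and Ordentlich (2025).

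## 3. The Participation Problem under General Demand Uncertainty

There are $n$ suppliers with zero costs and inverse demand $P=a+\theta-Q$, where $Q=\sum_iq_i$. The state $\theta$ has distribution $F$, mean zero, and variance $u\in(0,\infty)$. Firm $i$ observes $s_i=\theta+\varepsilon_i$. The errors are independent of each other and of $\theta$. Except in Section 4.3, they are $\mathcal N(0,\tau)$ with $\tau>0$. We write $r=\tau/u$.

The platform observes $s_p=\theta+\varepsilon_p$, with an independent $\mathcal N(0,\tau_p)$ error and $\tau_p\in(0,\infty]$. The value $\tau_p=\infty$ means that it has no signal. Strategies are square integrable and unrestricted in sign, the convention under which Liu and Rahimian compute their equilibria. All limits are taken as $n\to\infty$ with the primitives fixed.

### 3.1. The Platform and the Decision to Join

The platform announces a privacy level $m\ge0$. Firms decide whether to join before seeing their signals, and the set $J$ of participants becomes public. The platform receives the participants' true signals and adds independent noise $v_j\sim\mathcal N(0,m)$ to each. It sends every participant the forecast

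$$\mu_J=\mathbb E[\theta\mid (s_j+v_j)_{j\in J},\,s_p].$$

A participant chooses its quantity knowing $(s_j,\mu_J)$. An outsider knows only its own signal.

Let $\Delta_n(m)$ be a firm's expected gain from joining when all other firms join, and put $\Delta_n=\Delta_n(0)$. Full participation is a Nash equilibrium exactly when $\Delta_n(m)\ge0$.

### 3.2. Equilibrium and the Gaussian Benchmark

Given information sets $\mathcal I_i$, the best-response conditions are $q_i=\mathbb E[P\mid\mathcal I_i]$. They characterize the unique minimizer of

$$\mathbb E(a+\theta-Q)^2+\sum_i\mathbb E q_i^2 .$$

Hence the quantity equilibrium exists and is unique, and firm $i$ earns $\mathbb E q_i^2$. The intercept adds $a/(n+1)$ to an otherwise mean-zero strategy and cancels from $\Delta_n(m)$. We therefore set $a=0$.

Define

$$\gamma(r)=\frac{1+r-r^2}{(1+2r)^2},$$

which is positive for $0\le r<\varphi$ and negative for $r>\varphi$. For Gaussian demand and $\tau_p=\infty$, the closed form behind Proposition 4.4 of Liu and Rahimian gives $n^2\Delta_n\to\tau\gamma(r)$.

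Write $s=\theta+\varepsilon$ for the signal of the firm that considers leaving, and $\|\cdot\|$ for the $L^2$ norm. The operator

$$(Tg)(s)=\mathbb E[g(s_j)\mid s]$$

gives this firm's prediction of a rival's use of strategy $g$. It is self-adjoint, with spectrum in $[0,1]$.

## 4. The Limits of Privacy Design in Large Markets

### 4.1. A Model with Arbitrary Demand

Let

$$D_n=\frac{n-1}{\tau}\operatorname{Var}(\theta\mid \text{the other firms' signals},\,s_p).$$

This random variable measures the uncertainty left in the pool relative to the variance of a sample mean.

**Proposition 4.1 (Participation Gain in a Large Market).** *For every $F$ and every $\tau_p$,*

$$n^2\Delta_n=u-\big\|(2-T)^{-1}\,\mathbb E[\theta+D_n\varepsilon\mid s]\big\|^2+o(1).$$

Proposition 4.1, proved in Appendix A.2, separates two sources of an outsider's profit. The term $\theta$ is the ordinary Cournot margin. The term $D_n\varepsilon$ is the correction that the outsider's signal would have made to the pooled forecast. Both are of order $1/n$ before rescaling, so neither dominates as the market grows.

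### 4.2. A Model with a Demand Density

When $F$ has a density, $D_n\to1$. Let $M=\mathbb E\operatorname{Var}(\theta\mid s)$ be a single firm's forecast error, and put $\hat r=\tau/M-1$. Comparison with the best linear forecast gives $\hat r\ge r$, with equality for Gaussian demand.

**Proposition 4.2 (Gaussian Demand Is the Best Case).** *Suppose $F$ has a density. For every $\tau_p$, the sequence $n^2\Delta_n$ converges to $\Gamma=u-\|(2-T)^{-1}s\|^2$, and*

$$\tau\gamma(\hat r)\le\Gamma\le\tau\gamma(r).$$

*The upper bound is attained if and only if $F$ is Gaussian.*

The proof is in Appendix A.3 and requires no smoothness of the density. The golden ratio governs both sides: large markets share if $\hat r<\varphi$, and they do not if $r>\varphi$. We next allow privacy noise.

**Proposition 4.3 (Bounded Privacy Noise Does Not Restore Sharing).** *Suppose $F$ has a density, $\tau_p$ is arbitrary, and $m_n\to m<\infty$. Then*

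$$\limsup_{n\to\infty}n^2\Delta_n(m_n)\le\frac{\tau}{\tau+m}\,\Gamma .$$

Noise makes a participant's own signal valuable again, but it also enlarges the common error that an outsider can exploit. Proposition 4.3, proved in Appendix A.4, shows that the net effect cannot turn a negative limit into a positive one. Liu and Rahimian prove that noise alone fails in Gaussian duopoly. This is a large-market counterpart for every density.

**Corollary 4.4 (The Golden-Ratio Barrier).** *Suppose $F$ has a density and $r>\varphi$. For every $\tau_p$ and every $\bar m<\infty$, there is $n_0$ such that $\Delta_n(m)<0$ for all $n\ge n_0$ and all $m\in[0,\bar m]$.*

For fixed $n$ and Gaussian demand, Proposition 4.7 of Liu and Rahimian restores participation with a platform signal and enough noise. Corollary 4.4 shows that, above $\varphi$, the noise required must diverge with market size.

### 4.3. A Model with Non-Gaussian Signal Errors

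We now fix Gaussian demand and vary the errors. Their Fisher information is $I=\int\rho'^2/\rho$ if they have an absolutely continuous density $\rho$, and $I=\infty$ otherwise. The Cramér–Rao inequality gives $1/(uI)\le r$.

**Proposition 4.5 (Gaussian Errors Give the Lowest Threshold).** *Let $\theta\sim\mathcal N(0,u)$, $m=0$, and $\tau_p=\infty$. Let the errors be i.i.d. with mean zero, variance $\tau>0$, and a finite fourth moment. Then $\lim n^2\Delta_n$ exists. It is positive if $I=\infty$, and otherwise*

$$\lim_{n\to\infty} n^2\Delta_n\ge\frac1I\,\gamma\!\left(\frac1{uI}\right).$$

*In particular, if $r<\varphi$, full participation is a strict equilibrium for all large $n$.*

Proposition 4.5 is proved in Appendix A.5. Together with Proposition 4.2, it makes the Gaussian model a saddle point for the threshold. Changing only the demand density cannot raise the threshold, and changing only the errors cannot lower it.

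## 5. Demand Dimension and Platform Choice of Disclosure Rule

### 5.1. Passing the Barrier

If demand takes only a few values, a large pool identifies the state almost exactly, and an outsider has no common error to exploit. Information dimension interpolates between this case and that of a density.

A random variable $\theta$ has *information dimension* $d$ if

$$\frac{H(\lfloor\theta/\sigma\rfloor)}{\log(1/\sigma)}\to d\qquad\text{as }\sigma\to0,$$

where $H$ is Shannon entropy. We say that $F$ has *uniform dimension* $d$ if its conditional law on every interval of positive probability has information dimension $d$. Among laws with finite variance, densities have uniform dimension one and discrete laws have uniform dimension zero. Cantor laws give the intermediate values.

**Proposition 5.1 (The Exact Threshold in Each Dimension).** *Let $m=0$, and fix $u$, $\tau$, $\tau_p$, and $d\in(0,1]$. Let $r^*(d)$ be given by (1).*

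1. *If $r>r^*(d)$, then for every $F$ of uniform dimension $d$ and variance $u$, we have $\Delta_n<0$ for infinitely many $n$.*
2. *If $r<r^*(d)$, then for some such $F$, we have $\Delta_n>0$ for all large $n$.*
3. *If $F$ is discrete, then $\Delta_n>0$ for all large $n$, whatever the value of $r$.*

The proof is in Appendix A.6. The distributions in part 2 resemble a Gaussian at the resolution of one firm's signal and a Cantor law at the resolution of the pooled forecast.

In the Gaussian baseline, adding firms never destroys a sharing equilibrium (Liu and Rahimian 2026, Corollary 4.5). This conclusion does not extend to general demand.

**Proposition 5.2 (Sharing Can Alternate with Market Size).** *There is a compactly supported $F$ such that, for every $r>\varphi$ and every $\tau_p$, the gain $\Delta_n$ changes sign infinitely often.*

Adding firms changes the scale at which the pool resolves demand. The distribution constructed in Appendix A.7 looks discrete at some scales and continuous at others.

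### 5.2. General Disclosure Rules

A *general rule* gives every firm $\mathbb E[\theta\mid s_1,\dots,s_n,s_p]$ when all join. After an exit, it may send the remaining firms any private, randomized messages based on their signals and $s_p$. The outsider receives nothing. Put

$$V_n=\mathbb E\operatorname{Var}(\theta\mid s_1,\dots,s_n,s_p).$$

**Proposition 5.3 (A Bound for Every General Rule).** *For every $F$, $\tau_p$, and $n\ge2$, a general rule can sustain full participation only if*

$$(u+nV_n)^2\le u(u+4\tau). \tag{2}$$

*If $F$ has information dimension $d>0$ and general rules sustain full participation for all large $n$, then*

$$r\le\frac{4-2d}{d^2}<r^*(d)+\frac12 .$$

Proposition 5.3 is proved in Appendix A.8. Whatever the platform tells them, the remaining firms choose best responses, and this limits how much they can hurt an outsider.

### 5.3. Numerical Illustration

The table evaluates the two thresholds. Dimension matters far more than the choice of messages after an exit.

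| Dimension $d$ | $1$ | $3/4$ | $1/2$ | $1/4$ |
|---|---|---|---|---|
| Best threshold for noise-free pooling, $r^*(d)$ | 1.618 | 4.096 | 11.685 | 55.718 |
| Upper bound for general rules | 2 | 4.444 | 12 | 56 |

## 6. Conclusion

The golden ratio in Liu and Rahimian's model is extremal. With Gaussian errors, it cannot be raised in large markets by any demand density, fixed platform signal, or bounded privacy noise. With Gaussian demand and the baseline mechanism, it cannot be lowered by errors with a finite fourth moment. Demand of lower dimension passes the barrier by an exactly determined amount.

Our positive results establish that full participation is an equilibrium, not that it is the only one. Apart from (2), the results are asymptotic, and the market size needed depends on the distributions. We also leave open where the best threshold for general rules lies between the two rows of the table. For densities, it lies between $\varphi$ and $2$.

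## Appendix A. Proofs of Main Results

### A.1. Preliminary lemmas

Let $Ug=\mathbb E[g(s)\mid\theta]$. Its adjoint is $U^*f=\mathbb E[f(\theta)\mid s]$, and $T=U^*U$. Put $R=(2-T)^{-1}$, so that $\|R\|\le1$. Throughout, $Z$ is an independent standard normal variable and $\rho_\tau$ is the $\mathcal N(0,\tau)$ density.

Suppose $k$ participants, with forecast $\mu_k$, compete alone against an intercept $f(\theta)\in L^2(F)$. Let $q_j^f$ and $p^f$ be their equilibrium quantities and price. These are linear in $f$, and the quantities attain

$$\mathcal E_k(f)=\min_{q}\Big\{\mathbb E\big(f(\theta)-\textstyle\sum_jq_j\big)^2+\sum_j\mathbb Eq_j^2\Big\}. \tag{3}$$

By the best-response conditions, the associated bilinear form is

$$\mathcal E_k(f,h)=\mathbb E[p^fp^h]+\sum_j\mathbb E[q_j^fq_j^h]=\mathbb E[p^fh(\theta)].$$

Hence $L_kf=\mathbb E[p^f\mid\theta]$ defines a self-adjoint operator with $0\le L_k\le1$.

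**Lemma A.1 (The outsider's strategy).** *Let $k=n-1$, let the privacy levels be bounded, and allow any mean-zero error distribution of variance $\tau$. Then $L_k\to0$ strongly, and the outsider's strategy $q$ satisfies*

$$(2-T+U^*L_kU)\,q=U^*L_k\theta. \tag{4}$$

*If $m=0$ and the functions $\psi_n=\mathbb E[\theta+k(\theta-\mu_k)\mid s]$ form a relatively compact set in $L^2$, then*

$$n^2\Delta_n=u-\|R\psi_n\|^2+o(1).$$

*Proof.* We have $\mathbb E(\theta-\mu_k)^2\le(\tau+m)/k$. For bounded Lipschitz $f$, the choice $q_j=f(\mu_k)/k$ in (3) therefore gives $\mathcal E_k(f)\to0$. Such $f$ are dense and $\|L_kf\|^2\le\mathcal E_k(f)$, so $L_k\to0$ strongly.

Given $\theta$ and the participants' information, $q-Uq$ has mean zero. The participants thus face the intercept $\theta-Uq$, and the market price is $p^{\theta-Uq}-(q-Uq)$. Its conditional expectation given $s$ must equal $q$. This is (4).

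If $m=0$, then $q_j^\theta=\mu_k/(k+1)$, so $nU^*L_k\theta=\psi_n$. Let $R_n$ be the inverse of the operator in (4). Then $\|R_n\|\le1$, and $R_n-R=-R_nU^*L_kUR$ tends to zero uniformly on compact sets. Hence $\|nq-R\psi_n\|\to0$. The outsider earns $\|q\|^2$. Under full participation a firm earns $\|\mu_n\|^2/(n+1)^2$, and $\|\mu_n\|^2\to u$. ∎

**Lemma A.2 (The effect of one more signal).** *Let $X$ have finite variance. Let $Y=X+\sigma Z$ with $0<\sigma\le1$, and let $S=X+\eta$ with independent $\eta\sim\mathcal N(0,\tau')$. Then*

$$\big\|\mathbb E[X\mid Y,S]-\mathbb E[X\mid Y]-\operatorname{Var}(X\mid Y)\,\eta/\tau'\big\|\le C\sigma^3 .$$

*Moreover, $Y$ can be coupled with a Gaussian observation of $X$ of any precision in $[\sigma^{-2},\sigma^{-2}+1/\tau']$ so that the two posterior variances differ by at most $C\sigma^3$ in $L^2$. The constant depends only on a positive lower bound for $\tau'$.*

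*Proof.* Observe $O_t=tX+B_t$, where $B$ is an independent Brownian motion. Put $t_0=\sigma^{-2}$ and $t_1=t_0+1/\tau'$. We may take $Y=O_{t_0}/t_0$ and $\eta=\tau'(B_{t_1}-B_{t_0})$.

The posterior at time $t$ is the law of $X$ tilted by $\exp(xO_t-tx^2/2)$. At time $t_1$ it is the posterior given $(Y,S)$. Let $\hat X_t$, $\Sigma_t$, and $c_t$ be its mean, variance, and third central moment. The innovation process, defined by $d\hat B_t=dB_t+(X-\hat X_t)\,dt$, is a Brownian motion in the filtration of $O$ (Liptser and Shiryaev 2001, Chapters 7–8). For $t>0$, Itô's formula gives the standard filtering equations

$$d\hat X_t=\Sigma_t\,d\hat B_t,\qquad d\Sigma_t=c_t\,d\hat B_t-\Sigma_t^2\,dt .$$

Since $X-\hat X_t=-(B_t-\mathbb E[B_t\mid O_t])/t$, we have $\|X-\hat X_t\|_p\le C_p\sigma$ for $t\ge t_0$ and every finite $p$. Thus $\|\Sigma_t\|_4\le C\sigma^2$ and $\|c_t\|\le C\sigma^3$. The second equation then gives $\|\Sigma_t-\Sigma_{t_0}\|\le C\sigma^3$ on $[t_0,t_1]$. The first gives

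$$\hat X_{t_1}-\hat X_{t_0}-\Sigma_{t_0}\frac{\eta}{\tau'}=\Sigma_{t_0}\int_{t_0}^{t_1}(X-\hat X_t)\,dt+\int_{t_0}^{t_1}(\Sigma_t-\Sigma_{t_0})\,d\hat B_t .$$

Hölder's inequality and the Itô isometry bound each term by $C\sigma^3$. ∎

**Lemma A.3 (Smoothing).** *Let $(\theta_j,W_j)$ be independent of $\varepsilon\sim\mathcal N(0,\tau)$. Suppose $(\theta_j)$ is tight, $(W_j)$ is bounded in $L^4$, and $\mathbb E[W_jw(\theta_j)]\to0$ for every bounded Lipschitz $w$. Then $\|\mathbb E[W_j\varepsilon\mid\theta_j+\varepsilon]\|\to0$.*

*Proof.* At $\theta_j+\varepsilon=x$, the conditional expectation equals

$$\frac{\mathbb E[W_j(x-\theta_j)\rho_\tau(x-\theta_j)]}{\mathbb E[\rho_\tau(x-\theta_j)]}.$$

For each $x$, the numerator tends to zero, while tightness keeps the denominator away from zero. The variables $\theta_j+\varepsilon$ are tight and have uniformly bounded densities, so the conditional expectations tend to zero in probability. They are bounded in $L^4$, so they also tend to zero in $L^2$. ∎

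**Lemma A.4 (Densities).** *Let $X$ be the sum of a variable with a fixed density $f_0$ and an independent variable whose law may depend on $\sigma$. Let $Y=X+\sigma Z$. As $\sigma\to0$,*

$$\operatorname{Var}(X\mid Y)/\sigma^2\to1\quad\text{and}\quad (Y-\mathbb E[X\mid Y])/\sigma\to0\qquad\text{in }L^2 .$$

*Proof.* The pair $(Y,Z)$ has density $f_X(y-\sigma z)\rho_1(z)$. Its $L^1$ distance from $f_X(y)\rho_1(z)$ is at most $\mathbb E\|f_0(\cdot-\sigma Z)-f_0\|_{L^1}$, which tends to zero. So for bounded $h$, $\mathbb E[h(Z)\mid Y]\to\mathbb Eh(Z)$ in $L^1$, and hence in every $L^p$ with $p<\infty$. Truncation extends this to $h(z)=z$ and $h(z)=z^2$. The two quantities in the statement are $\operatorname{Var}(Z\mid Y)$ and $\mathbb E[Z\mid Y]$. ∎

### A.2. Proposition 4.1: Participation gain in a large market

Define

$$D(\sigma)=\operatorname{Var}(\theta\mid\theta+\sigma Z)/\sigma^2=\operatorname{Var}(Z\mid\theta+\sigma Z).$$

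These variables are bounded in every $L^p$ with $p<\infty$, uniformly in $F$ and $\sigma$. Also $0\le\mathbb ED(\sigma)\le1$.

The signals of the $k=n-1$ participants and the platform have a sufficient statistic $\theta+\sigma_kZ$, where $\sigma_k^{-2}=k/\tau+1/\tau_p$. Thus $D_n=(1+O(1/n))D(\sigma_k)$. Under the coupling in Lemma A.2,

$$\sup_{\sigma\in[\sigma_{k+1},\,\sigma_k]}\|D(\sigma)-D_n\|\to0. \tag{5}$$

By iterated expectations, $\mathbb E[\theta-\mu_k\mid s]=\mathbb E[\mu_n-\mu_k\mid s]$. Lemma A.2 therefore gives

$$\big\|\psi_n-\mathbb E[\theta+D_n\varepsilon\mid s]\big\|=O(n^{-1/2}).$$

Every subsequence has a further subsequence along which $\mathbb E[D_n\mid\theta]$ converges weakly in $L^4(F)$ to some $\bar D(\theta)$. Lemma A.3, applied to $D_n-\bar D(\theta)$, shows that $\psi_n$ converges in $L^2$ along it. So $(\psi_n)$ is relatively compact, and Lemma A.1 completes the proof. ∎

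### A.3. Proposition 4.2: Gaussian demand is the best case

**Spectral representation.** This step holds for every $F$. Let $\nu$ be the spectral measure of $1-T$ at the function $s$. It is the measure on $[0,1]$ satisfying $\|h(1-T)s\|^2=\int h^2\,d\nu$ for continuous $h$. Since $Ts=\mathbb E[\theta\mid s]$ and $(1-T)s=\mathbb E[\varepsilon\mid s]$,

$$\int d\nu=u+\tau,\qquad\int x\,d\nu=\tau,\qquad\int x^2\,d\nu=\tau-M. \tag{6}$$

For $d\in[0,1]$, define

$$\Psi_d=\big\|R\,\mathbb E[\theta+d\varepsilon\mid s]\big\|^2=\int\Big(\frac{2-d}{1+x}-(1-d)\Big)^2\nu(dx).$$

The expression in parentheses is nonnegative and convex on $[0,1]$, so its square is convex. The normalized measure has mean $r/(1+r)$, and Jensen's inequality gives

$$\Psi_d\ge u\,\frac{(1+r)(1+dr)^2}{(1+2r)^2}. \tag{7}$$

By Proposition 4.1 and Lemma A.3, along any subsequence,

$$\mathbb E[(D_n-d)\,w(\theta)]\to0\text{ for all bounded Lipschitz }w\quad\Longrightarrow\quad n^2\Delta_n\to u-\Psi_d. \tag{8}$$

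**Upper bound.** If $F$ has a density, Lemma A.4 gives $D_n\to1$. Hence $n^2\Delta_n\to u-\Psi_1=\Gamma$, and (7) gives

$$\Gamma\le u\Big[1-\frac{(1+r)^3}{(1+2r)^2}\Big]=\tau\gamma(r).$$

By strict convexity, equality holds exactly when $\nu$ is a point mass, that is, when $\mathbb E[\varepsilon\mid s]$ is proportional to $s$. If $f_s$ is the density of $s$, differentiation under the integral gives Tweedie's formula $\mathbb E[\varepsilon\mid s]=-\tau f_s'(s)/f_s(s)$. So equality holds exactly when $s$ is Gaussian. By characteristic functions, this is equivalent to $F$ being Gaussian.

**Lower bound.** Put $h(x)=(1+x)^{-1}+(1+x)^{-2}$. Then $(1+x)^{-2}=1-xh(x)$, so

$$\Gamma/\tau=-1+\int h(x)\,\frac{x\,\nu(dx)}{\tau}.$$

By (6), $x\,\nu(dx)/\tau$ is a probability measure with mean $1-M/\tau=\hat r/(1+\hat r)$. Since $h$ is convex,

$$\Gamma/\tau\ge h\Big(\frac{\hat r}{1+\hat r}\Big)-1=\gamma(\hat r).\qquad∎$$

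### A.4. Proposition 4.3 and Corollary 4.4: Bounded privacy noise

**Lemma A.5 (Competition among participants).** *Suppose $F$ has a density and the privacy levels converge to $m<\infty$. Put $b=m/(\tau+m)$. If $f\in C^2$ has bounded first and second derivatives, then as $k\to\infty$,*

$$k\,\mathcal E_k(f)\to\mathbb Ef(\theta)^2+\tau(1+b)\,\mathbb Ef'(\theta)^2,\qquad kq_1^f\to f(\theta)+bf'(\theta)\varepsilon_1\ \text{ in }L^2 .$$

*Proof.* Bars denote averages over the $k$ participants. Write $A_0=\mathbb Ef(\theta)^2$ and $A_1=\mathbb Ef'(\theta)^2$. We use the identity $(1-b)m=b\tau$ repeatedly.

**Upper bound.** Let $Y$ be the precision-weighted average of the noisy reports and $s_p$. The forecast is a strictly increasing function of $Y$, because its derivative is a positive multiple of the posterior variance. So the strategies

$$\hat q_j=\big[f(Y)+bf'(Y)(s_j-Y)\big]/k$$

are feasible in (3). We have $Y-\theta=\bar\varepsilon+\bar v+O_{L^4}(1/k)$. Taylor's formula gives $k\hat q_1\to f(\theta)+bf'(\theta)\varepsilon_1$ in $L^2$, and

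$$\sum_j\hat q_j-f(\theta)=f'(\theta)\big[\bar\varepsilon+(1-b)\bar v\big]+O_{L^2}(1/k).$$

Therefore $k$ times the objective at $\hat q$ converges to

$$A_0+\big[b^2\tau+\tau+(1-b)^2m\big]A_1=A_0+\tau(1+b)A_1 .$$

**Lower bound without a platform signal.** For any $p\in L^2$, we have

$$\mathbb E(f-Q)^2\ge2\,\mathbb E[p(f-Q)]-\mathbb Ep^2,\qquad \mathbb Eq_j^2-2\,\mathbb E[pq_j]\ge-\|\mathbb E[p\mid s_j,Y]\|^2 .$$

Hence

$$\mathcal E_k(f)\ge2\,\mathbb E[pf(\theta)]-\mathbb Ep^2-\sum_j\|\mathbb E[p\mid s_j,Y]\|^2. \tag{9}$$

Here $Y=\bar s+\bar v$. Set $e_1=\theta-\mathbb E[\theta\mid\bar s]$ and $e_2=\bar s-\mathbb E[\bar s\mid Y]$, and choose

$$p=f(Y)/k+f'(Y)\big[e_1+(1-b)e_2\big].$$

By sufficiency of $\bar s$, the variable $e_1$ has mean zero given all signals and privacy noises. The variable $e_2$ has mean zero given $Y$, and it vanishes if the privacy level is zero. Lemma A.4, applied to $(\theta,\bar s)$ and to $(\bar s,Y)$, gives in $L^2$

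$$k\,\mathbb E[e_1^2\mid\bar s,Y]\to\tau,\qquad k\,\mathbb E[e_2^2\mid Y]\to m,\qquad\sqrt k\,(\theta-Y-e_1-e_2)\to0 .$$

Expanding $f(\theta)=f(Y)+f'(Y)(\theta-Y)+O_{L^2}(1/k)$ and using these orthogonality relations, we obtain

$$k\,\mathbb Ep^2\to\big[\tau+(1-b)^2m\big]A_1,\qquad k\,\mathbb E[pf(\theta)]\to A_0+\big[\tau+(1-b)m\big]A_1 .$$

Next, $s_1-\bar s$ is $\mathcal N(0,\tau(1-1/k))$ and independent of $(\bar s,Y)$. Lemma A.2 with $X=\bar s$ gives $k\,\mathbb E[e_2\mid s_1,Y]\to m\varepsilon_1/\tau$ in $L^2$. Hence $k\,\mathbb E[p\mid s_1,Y]\to f(\theta)+bf'(\theta)\varepsilon_1$ in $L^2$. So $k$ times the right side of (9) converges to

$$2A_0+2\tau(1+b)A_1-\big[\tau+b(1-b)\tau\big]A_1-\big[A_0+b^2\tau A_1\big]=A_0+\tau(1+b)A_1 .$$

**Lower bound with a platform signal.** Given $s_p$, the state has a density and finite variance, and each strategy is a function of $(s_j,\bar s+\bar v)$. The preceding step did not use $\mathbb E\theta=0$. Apply it conditionally on $s_p$ and integrate using Fatou's lemma.

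**Strategies.** The objective at $\hat q$ exceeds its minimum by $o(1/k)$. Since the objective is quadratic, the excess is at least $\sum_j\|\hat q_j-q_j^f\|^2$. By symmetry this equals $k\|\hat q_1-q_1^f\|^2$. Thus $k\|\hat q_1-q_1^f\|\to0$. ∎

We now prove the proposition.

**Sharing equilibrium.** Lemma A.5 with $k=n$ and $f(\theta)=\theta$ shows that $n^2$ times a participant's profit tends to $u+b^2\tau$.

**Unilateral deviation.** Let $k=n-1$, and let $g_n$ be $n$ times the outsider's strategy. If $\liminf\|g_n\|=\infty$, there is nothing to prove. Otherwise, take a subsequence that attains the lower limit and converges weakly to some $g$.

For bounded $h$, the function $Uh$ has bounded derivatives of all orders, and $\tau\,\mathbb E(Uh)'(\theta)=\mathbb E[\varepsilon h(s)]$. Equation (4), polarization, and Lemma A.5 give

$$\big\langle g_n,(2-T+U^*L_kU)h\big\rangle=n\,\mathcal E_k(\theta,Uh)\to\mathbb E\big[(\theta+(1+b)\varepsilon)\,h(s)\big].$$

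Since $L_k\to0$ strongly, the left side tends to $\langle(2-T)g,h\rangle$. Bounded $h$ are dense, so $(2-T)g=s+b(1-T)s$. By weak lower semicontinuity of the norm,

$$\limsup n^2\Delta_n(m_n)\le G(b):=u+b^2\tau-\int\Big(\frac{1+bx}{1+x}\Big)^2\nu(dx).$$

We have $G(0)=\Gamma$, and $G(1)=0$ by (6). The function $G$ is a convex quadratic, because its leading coefficient is

$$\tau-\int\frac{x^2}{(1+x)^2}\,d\nu\ge\tau-\int x\,d\nu=0 .$$

Hence $G(b)\le(1-b)\Gamma$, which proves Proposition 4.3.

If Corollary 4.4 failed, there would be market sizes tending to infinity and convergent levels $m_n\le\bar m$ with $\Delta_n(m_n)\ge0$. This contradicts Proposition 4.3, since $\Gamma\le\tau\gamma(r)<0$. ∎

### A.5. Proposition 4.5: Gaussian errors give the lowest threshold

Let $k=n-1$, let $\mathbf s=(s_1,\dots,s_k)$ be the participants' signals, and let $\Sigma=\operatorname{Var}(\theta\mid\mathbf s)$. Put $r_I=1/(uI)$, with $1/\infty=0$.

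**Posterior variance.** We show that $k\Sigma\to1/I$ in $L^2$. Since $\Sigma\le\mathbb E[\bar\varepsilon^2\mid\mathbf s]$, we have $(k\Sigma)^2\le\mathbb E[k^2\bar\varepsilon^4\mid\mathbf s]$. The variables $k^2\bar\varepsilon^4$ are uniformly integrable, by the central limit theorem and the convergence of their means to $3\tau^2$. So convergence in probability suffices.

Suppose $I<\infty$. We use the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1), which has three hypotheses.

- The model must be differentiable in quadratic mean with positive Fisher information. This holds for a location family with $I<\infty$ (Lehmann and Romano 2005, Section 12.2).
- There must be uniformly consistent tests against alternatives at a fixed distance. The sample mean supplies them.
- The prior must have a continuous positive density, as the Gaussian does.

The theorem states that, for a posterior draw $\theta'$, the law of $\sqrt k(\theta'-\theta)$ given $(\theta,\mathbf s)$ approaches a normal law with variance $1/I$ and tight mean. The convergence is in total variation, in probability. Both $\sqrt k(\theta'-\bar s)$ and $\sqrt k(\theta-\bar s)$ are distributed as $-\sqrt k\,\bar\varepsilon$. So $\sqrt k(\theta'-\theta)$ is bounded in $L^4$, and its conditional fourth moments are tight. Its conditional variance $k\Sigma$ therefore converges to $1/I$ in probability.

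Suppose $I=\infty$. Adding independent $\mathcal N(0,t)$ noise to each error gives finite Fisher information $I_t$ and cannot reduce the estimation error. Hence $\limsup k\,\mathbb E\Sigma\le1/I_t$. Fisher information is weakly lower semicontinuous (Huber 1981, Section 4.4), so $I_t\to\infty$ as $t\to0$. Thus $k\Sigma\to0$ in probability.

**Bias of the pooled forecast.** Let $\Lambda$ be the conditional law of $\bar\varepsilon$ given the differences $(\varepsilon_j-\bar\varepsilon)_j$, which the platform observes. The posterior law of $\bar\varepsilon$ is proportional to

$$\exp\big(-(\bar s-z)^2/(2u)\big)\,\Lambda(dz).$$

Its mean has derivative $\Sigma/u$ with respect to $\bar s$. Since $\theta-\mu_k=\mathbb E[\bar\varepsilon\mid\mathbf s]-\bar\varepsilon$, the derivative of $\theta-\mu_k$ with respect to $\theta$, at fixed errors, is also $\Sigma/u$.

By Tonelli's theorem, $\beta_k(\theta)=\mathbb E[\theta-\mu_k\mid\theta]$ is locally absolutely continuous, with derivative $\mathbb E[\Sigma\mid\theta]/u$. It has mean zero. The Gaussian Poincaré inequality, $\operatorname{Var}h(\theta)\le u\,\mathbb Eh'(\theta)^2$, gives

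$$\|k\beta_k-r_I\theta\|^2\le\|k\Sigma-1/I\|^2/u\to0 .$$

Thus $\psi_n=U^*(\theta+k\beta_k)\to(1+r_I)U^*\theta$. Lemma A.1 yields

$$\lim n^2\Delta_n=u-(1+r_I)^2\|RU^*\theta\|^2 .$$

**The outsider's profit.** If $I=\infty$, this limit is at least $u-\|U^*\theta\|^2=\mathbb E\operatorname{Var}(\theta\mid s)$. That is positive, because the posterior law of $\varepsilon$ is equivalent to its nondegenerate prior law.

If $I<\infty$, let $g$ be bounded with mean zero, and let $h=Ug$. Then $h'(t)=-\int g(x)\rho'(x-t)\,dx$. Since $\int\rho'=0$, the Cauchy–Schwarz inequality gives $h'(\theta)^2\le I\operatorname{Var}(g(s)\mid\theta)$. By the Poincaré inequality,

$$\|h\|^2\le uI\big(\|g\|^2-\|h\|^2\big).$$

So $U$ has squared norm at most $\lambda=1/(1+r_I)$ on mean-zero functions. The same bound holds for $U^*$, and $T\le\lambda$ on mean-zero functions. Therefore $\|RU^*\theta\|^2\le\lambda u/(2-\lambda)^2$, and the limit is at least

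$$u\Big[1-\frac{(1+r_I)^3}{(1+2r_I)^2}\Big]=\frac{\gamma(r_I)}{I}.$$

This is positive when $r<\varphi$, because $r_I\le r$. ∎

### A.6. Proposition 5.1: The exact threshold in each dimension

Expanding $(1+r)(1+dr)^2-(1+2r)^2$ gives

$$r\big[d^2r^2+(d^2+2d-4)r+2d-3\big].$$

The quadratic has discriminant $(2-d)^2(4+d^2)$, and its only positive root is $r^*(d)$. So the right side of (7) is above $u$ for $r>r^*(d)$ and below $u$ for $r<r^*(d)$.

We first record two facts about $Y=\theta+\sigma Z$.

**Entropy.** Let $K=\lfloor\theta/\sigma\rfloor$, and write $\mathrm{MI}$ for mutual information. Then

$$\mathrm{MI}(\theta;Y)=H(K)-H(K\mid Y)+\mathrm{MI}(\theta;Y\mid K).$$

The last term is at most $\frac12\log2$, by the Gaussian capacity bound. The term $H(K\mid Y)$ is bounded by a universal constant, since $|K-\lfloor Y/\sigma\rfloor|\le|Z|+1$. For inputs of finite variance, the derivative of $\mathrm{MI}(\theta;Y)$ with respect to $\sigma^{-2}$ is $\frac12\mathbb E\operatorname{Var}(\theta\mid Y)$ (Guo et al. 2005, Theorem 1). Hence, with a universal error bound,

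$$\int_{t_1}^{t_2}\mathbb ED(e^{-t})\,dt=H(\lfloor e^{t_2}\theta\rfloor)-H(\lfloor e^{t_1}\theta\rfloor)+O(1). \tag{10}$$

**Localization.** Let $F(A)>0$, and let $\delta_A(\sigma)$ be the value of $\mathbb ED(\sigma)$ under the conditional law $F(\cdot\mid A)$. We claim that

$$\mathbb E[D(\sigma)1_A(\theta)]-F(A)\,\delta_A(\sigma)\to0\qquad(\sigma\to0). \tag{11}$$

Let $\alpha=\mathbb P(\theta\in A\mid Y)$. Approximating $1_A$ in $L^2(F)$ by Lipschitz functions shows that $\alpha\to1_A(\theta)$ in $L^2$. For bounded $h$,

$$\big|\mathbb E[h(Z)\mid Y,1_A(\theta)]-\mathbb E[h(Z)\mid Y]\big|\le2\|h\|_\infty\,|1_A(\theta)-\alpha| .$$

Truncating $z$ and $z^2$, we obtain $\operatorname{Var}(Z\mid Y,1_A(\theta))-D(\sigma)\to0$ in $L^1$. Multiplying by $1_A(\theta)$ and taking expectations gives (11).

**Part 1.** Apply (10) to the conditional law on an interval, and then use (11). This shows that the averages

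$$\frac1t\int_0^t\mathbb E[D(e^{-t'})\mid\theta]\,dt'$$

converge to the constant $d$ when tested against indicators of intervals. They are bounded in $L^2(F)$, so they converge weakly to $d$.

The map $W\mapsto\|R\,\mathbb E[\theta+W(\theta)\varepsilon\mid s]\|^2$ is convex and continuous on $L^2(F)$, and hence weakly lower semicontinuous. It follows that

$$\limsup_{\sigma\to0}\big\|R\,\mathbb E[\theta+D(\sigma)\varepsilon\mid s]\big\|^2\ge\Psi_d .$$

By (5), the same bound holds along $D_n$. Proposition 4.1 and (7) give $\liminf n^2\Delta_n\le u-\Psi_d<0$.

**Part 2.** For $d=1$, take $F$ Gaussian. For $d<1$, let $c=2^{-1/d}<1/2$ and $\kappa=\sum_{j\ge0}\xi_jc^j$, where the $\xi_j$ are independent fair signs.

For $\sigma\le1$, a grid of mesh $\sigma$ meets the support of $\kappa$ in $O(\sigma^{-d})$ cells, and each cell has mass $O(\sigma^d)$. Hence

$$H(\lfloor\kappa/\sigma\rfloor)=d\log(1/\sigma)+O(1).$$

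The same two cell estimates hold for any finite mixture of affine copies of $\kappa$, conditioned on any interval of positive mass. All such mixtures therefore have uniform dimension $d$.

Let $\delta(t)$ be the value of $\mathbb ED(e^{-t})$ for $\kappa$. This function may oscillate, so we average over scales. By (10), its integral over any interval of length $N$ in $[0,\infty)$ is $dN+O(1)$. Estimation error decreases with precision, so $\delta(t+h)\le e^{2h}\delta(t)$ for $h\ge0$. This implies

$$e^{-2/N}N\int_t^{t+1/N}\delta\;\le\;\delta(t)\;\le\;e^{2/N}N\int_{t-1/N}^t\delta .$$

Summing these inequalities, we obtain, uniformly in $t\ge N+1$,

$$\frac1{N^2}\sum_{l=1}^{N^2}\delta(t-l/N)=d+O(1/N). \tag{12}$$

We construct $F_N$ in three steps.

1. Start from the symmetric binomial law with $N$ trials, standardized to mean zero and variance $u$.
2. Replace each atom by a cluster of $N^2$ equally weighted copies of $\kappa$, with the $l$th copy scaled by $\lambda_Ne^{-l/N}$. Take $\lambda_N>0$ small enough to place all copies in pairwise disjoint intervals, each within $1/N$ of its atom.
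3. Apply an increasing affine map to restore mean zero and variance $u$.

Then $F_N$ has uniform dimension $d$, its clusters have diameter $O(1/N)$, and $F_N\to\mathcal N(0,u)$ weakly. Scaling a law by $e^{-h}$ replaces $\delta(t)$ by $\delta(t-h)$. So (11), applied to each copy, and (12) give, for every cluster $A$ and all $n$ sufficiently large depending on $N$,

$$\big|\mathbb E[(D_n-d)1_A(\theta)]\big|\le C\,F_N(A)/N. \tag{13}$$

Here $C$ depends only on $d$.

Suppose that no $F_N$ has $\Delta_n>0$ for all large $n$. For each $N$, choose $n_N$ with $\Delta_{n_N}\le0$ under $F_N$, large enough that (13) holds and the error in Proposition 4.1 is at most $1/N$. By (13) and the shrinking cluster diameters, $\mathbb E[(D_{n_N}-d)w(\theta)]\to0$ for bounded Lipschitz $w$. Lemma A.3 gives

$$n_N^2\Delta_{n_N}=u-\Psi_d(F_N)+o(1).$$

It remains to find the limit of $\Psi_d(F_N)$. Put $a_j(x)=\mathbb E[\theta^j\rho_\tau(x-\theta)]$ for $j=0,1,2$. Then $M=\int(a_2-a_1^2/a_0)\,dx$, with a nonnegative integrand. Under $F_N$, each $a_j(x)$ converges to its Gaussian value. Fatou's lemma gives $\liminf M(F_N)\ge u\tau/(u+\tau)$.

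By (6), the normalized spectral measures therefore have mean $r/(1+r)$ and variance tending to zero. So $\Psi_d(F_N)$ converges to the right side of (7), which is less than $u$. This contradicts $\Delta_{n_N}\le0$.

**Part 3.** If $A$ is an atom, then $\delta_A=0$, so (11) gives $\mathbb E[D_n1_A(\theta)]\to0$. Finitely many atoms carry all but arbitrarily little mass, and $D_n$ is bounded in $L^2$. Hence $\mathbb ED_n\to0$. By (8),

$$n^2\Delta_n\to u-\Psi_0\ge u-\|\mathbb E[\theta\mid s]\|^2=M>0 .\qquad∎$$

### A.7. Proposition 5.2: Sharing can alternate with market size

Let $S\subset\mathbb N$ have lower density zero and upper density one. For example, take the integers in $\bigcup_{l\ge1}[(2l)!,(2l+1)!)$. Let $\theta_0=\sum_{j\in S}\xi_j2^{-j}$, where the $\xi_j$ are independent fair bits. Let $F$ be the law of $\theta_0-\mathbb E\theta_0$. Centering does not affect $D(\sigma)$.

We have $H(\lfloor2^l\theta_0\rfloor)=|S\cap[1,l]|\log2$. By (10), (5), and $0\le\mathbb ED(\sigma)\le1$, there is a subsequence on which $\mathbb ED_n\to0$ and another on which $\mathbb ED_n\to1$.

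On the first subsequence, (8) gives $n^2\Delta_n\to u-\Psi_0\ge M>0$.

On the second, let $Y=\theta+\sigma_{n-1}Z$. The identity $\mathbb ED(\sigma_{n-1})=1-\|\mathbb E[Z\mid Y]\|^2$ shows that $\mathbb E[Z\mid Y]\to0$ in $L^2$. For bounded Lipschitz $w$, it follows that

$$\mathbb E[D_nw(\theta)]=\mathbb E[D_nw(Y)]+o(1)=\mathbb E[Z^2w(Y)]+o(1)=\mathbb Ew(\theta)+o(1).$$

By (8) and (7), $n^2\Delta_n\to u-\Psi_1\le\tau\gamma(r)<0$. ∎

### A.8. Proposition 5.3: A bound for every general rule

**Sharing equilibrium.** Let $\mu=\mathbb E[\theta\mid s_1,\dots,s_n,s_p]$. Under full participation, each firm produces $\mu/(n+1)$ and earns at most $u/(n+1)^2$.

**Unilateral deviation.** Let $P=\theta-Q$ be the price after an exit. The best-response conditions give $\mathbb E[PQ]=\sum_i\mathbb Eq_i^2\ge\mathbb EQ^2/n$. Output depends only on the signals and independent randomization, so

$$\mathbb E[P\theta]=\mathbb EP^2+\mathbb E[PQ]\ge V_n+\mathbb E\Big[(\mu-Q)^2+\frac{Q^2}{n}\Big]\ge V_n+\frac{u-V_n}{n+1}=\frac{u+nV_n}{n+1}.$$

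Let $q$ be the outsider's quantity. Its best-response condition gives $\mathbb E[Ps]=\mathbb E[qs]$. Its error $\varepsilon$ is independent of $\theta$ and of the other firms' quantities, so $\mathbb E[P\varepsilon]=-\mathbb E[q\varepsilon]$. Subtracting,

$$\mathbb E[P\theta]=\mathbb E[q(\theta+2\varepsilon)]\le\|q\|\sqrt{u+4\tau}.$$

The outsider therefore earns

$$\|q\|^2\ge\frac{(u+nV_n)^2}{(n+1)^2(u+4\tau)}.$$

Comparing the two profits proves (2).

**Large markets.** Put $z_n=nV_n/\tau=\mathbb ED_{n+1}$. Inequality (2) reads $rz_n^2+2z_n\le4$. If $F$ has information dimension $d$, then (10) and (5) give $\limsup z_n\ge d$. Hence $r\le(4-2d)/d^2$. Finally, $\sqrt{4+d^2}>2$ in (1) gives $r^*(d)>(4-2d)/d^2-1/2$. ∎
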